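# THE IMPLICIT COMPLEMENTARITY PROBLEM: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang proved that a splitting method for the implicit complementarity problem converges from every starting vector, provided that the splitting is an H-splitting and that a Lipschitz condition and a spectral radius condition hold. We give a short proof of this theorem under the same hypotheses. One inequality for an explicit mapping shows that the iterates are well defined, that the problem has exactly one solution, and that the iterates converge to it linearly. The proof also permits a strictly weaker condition in place of the one on the spectral radius.

**Key Words.** Implicit complementarity, Matrix splitting, H-matrix, Weighted maximum norm

## 1. Introduction

Let $A$ be a real $n$ by $n$ matrix, let $b\in R^n$, and let $m:R^n\to R^n$. The implicit complementarity problem ICP$(A,b,m)$ asks for a vector $x$ with
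$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0 .$$
Pang [11] (see also [12]) chooses a splitting $A=B-C$ and lets $F(u)$ be the solution $x$ of the subproblem
$$Bx+b-Cu\ge 0,\qquad x\ge m(u),\qquad (Bx+b-Cu)^T(x-m(u))=0 . \tag{1}$$
His main result [11, Theorem 3.2], restated as Theorem 3.2 below, concerns the scheme
$$u^{k+1}=F(u^k),\qquad k\ge 0 . \tag{2}$$
It says that (2) converges to a solution if $B$ is an H-matrix with positive diagonal, $m$ is Lipschitz, and a certain nonnegative matrix $G$ has spectral radius less than one. The aim of this paper is a simpler proof.

The proof in [11] follows work of Aganagic [1] and Ahn [2] on the linear complementarity problem (LCP); see [4, Section 5.3] for that theory. It has three parts.

- (a) The mapping $F$ is well defined by two outside theorems: an H-matrix with positive diagonal is a P-matrix, and an LCP with a P-matrix has a unique solution [13].
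- (b) A case analysis of the complementarity conditions leads to the estimate $|F(u)-F(v)|\le G|u-v|$.
- (c) The iterates are shown to be bounded, a limit point is shown to be a solution, and (b) is applied again to the whole sequence.

Part (c) is easily shortened, by summing a geometric series or by applying the contraction principle to $F$. The shortest treatment of this kind that we know is [14, Lemma 5.2], which covers point successive overrelaxation for the LCP. It also replaces the case analysis by the nonexpansiveness of the positive part. It still constructs $F$ first and then proves the estimate in (b). The modulus-based theory of the ICP [7] concerns a different iteration.

We work instead with an explicit mapping $T(x,u)$ of the new and the old iterate, and show that it contracts in both arguments together. This one inequality is then read three times. With $u$ fixed, it defines $F$. With $x=u$, it produces the solution. With $(x,u)=(u^{k+1},u^k)$, it gives convergence. No existence theory for the LCP is needed, and neither is the estimate in (b) or the limit-point argument in (c).

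The individual devices are classical. Writing complementarity as a projection equation is the basis of Mangasarian's methods [10]; see [9] for the ICP and [8] for discrete quasi-variational inequalities. That a maximum of contractions is a contraction in the maximum norm is familiar from dynamic programming [5]. Weights given by a Neumann series are standard and appear, for instance, in [14]. The last step of our proof is the one by which Bertsekas and Tsitsiklis [3, Section 3.1] pass from a maximum norm contraction to its component solution method. What is offered here is the use of these devices to replace all of (a)–(c) by a single inequality.

Section 2 defines $T$. Section 3 proves the theorem and then draws two consequences from the proof.

## 2. The Iterative Method as an Equation

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entry by entry. A strict inequality is strict in every entry, and $e$ is the vector of ones.

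Throughout, $A=B-C$ and $B$ has positive diagonal entries. Write $B=D-K$, where $D$ is the diagonal part of $B$, and define
$$T(x,u)=\max\{\,m(u),\;D^{-1}(Kx+Cu-b)\,\}. \tag{3}$$

**Proposition 2.1.** *A vector $x$ solves (1) if and only if $x=T(x,u)$. It solves ICP$(A,b,m)$ if and only if $x=T(x,x)$.*

*Proof.* We have
$$x-T(x,u)=\min\{\,x-m(u),\;D^{-1}(Bx+b-Cu)\,\}.$$
The minimum of two numbers is zero exactly when both are nonnegative and their product is zero. This gives the first assertion. For the second, put $u=x$. Q.E.D.

## 3. A Convergence Proof

The comparison matrix of $B$ is $\bar B=D-|K|$. As in [11], $(B,C)$ is called an *H-splitting* if $B$ has positive diagonal and all principal minors of $\bar B$ are positive.

For an H-splitting it is well known that $\bar B^{-1}\ge 0$ (Fiedler and Pták [6]). To see this, apply Gauss–Jordan elimination to $\bar B$. The pivots are quotients of leading principal minors, hence positive. Each step divides a row by its pivot and adds nonnegative multiples of it to the other rows, which keeps the off-diagonal entries nonpositive. Thus $\bar B^{-1}$ is a product of nonnegative matrices.

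We also use the contraction principle: if $f:R^n\to R^n$ satisfies $\|f(x)-f(y)\|\le\theta\|x-y\|$ for all $x,y$, with some norm and some $\theta<1$, then $f$ has exactly one fixed point.

The Lipschitz condition on $m$ is that, for some matrix $E$,
$$|m(u)-m(v)|\le E\,|u-v|\qquad\text{for all }u,v. \tag{4}$$
Taking for $u-v$ the coordinate vectors shows that $E\ge0$. The following inequality is the only estimate we need.

**Proposition 3.1.** *Suppose that (4) holds and that a vector $d$ satisfies*
$$d>0,\qquad Ed<d,\qquad D^{-1}(|K|+|C|)\,d<d. \tag{5}$$
*Put $\|x\|=\max_i |x_i|/d_i$. Then there is a $\theta\in(0,1)$ such that, for all $x,y,u,v$,*
$$\|T(x,u)-T(y,v)\|\le\theta\max\{\|x-y\|,\ \|u-v\|\}. \tag{6}$$

*Proof.* Choose $\theta\in(0,1)$ with $Ed\le\theta d$ and $D^{-1}(|K|+|C|)d\le\theta d$. Let $t$ be the maximum on the right of (6), so that $|x-y|\le td$ and $|u-v|\le td$. Then
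$$|m(u)-m(v)|\le\theta td\qquad\text{and}\qquad |D^{-1}(K(x-y)+C(u-v))|\le\theta td .$$
If each of two numbers changes by at most $\delta$, then so does their maximum. Hence (3) gives $|T(x,u)-T(y,v)|\le\theta td$. Q.E.D.

We can now prove Pang's theorem.

**Theorem 3.2.** *Assume that $(B,C)$ is an H-splitting of $A$, that $m$ satisfies (4), and that the spectral radius condition*
$$\rho(G)<1,\qquad\text{where}\quad G=\bar B^{-1}\max(DE,|C|), \tag{7}$$
*holds. Then (1) has a unique solution $F(u)$ for every $u$, and ICP$(A,b,m)$ has a unique solution $u^*$. Moreover, there are a norm and a $\theta\in(0,1)$ such that, for every $u^0\in R^n$, the iterates (2) satisfy*
$$\|u^{k+1}-u^*\|\le\theta\,\|u^k-u^*\|,\qquad k\ge0 .$$
*In particular, $u^k\to u^*$.*

Two remarks precede the proof. The hypotheses are exactly those of [11, Theorem 3.2], so no symmetry, triangularity or sign condition on $u^0$ is imposed. The conclusion stated there is convergence to a solution, which is the last sentence above.

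*Proof of Theorem 3.2.* Since $\bar B^{-1}\ge0$, $G\ge0$ and $\rho(G)<1$, the series $d=\sum_{j\ge0}G^j\bar B^{-1}e$ converges to a nonnegative vector. Multiplying $d=Gd+\bar B^{-1}e$ by $\bar B=D-|K|$ gives
$$Dd=|K|d+\max(DE,|C|)\,d+e .$$
The terms on the right are nonnegative and the last is positive. Hence $d$ satisfies (5), and (6) holds.

By (6), the mappings $x\mapsto T(x,u)$, for fixed $u$, and $x\mapsto T(x,x)$ are contractions. By Proposition 2.1, their unique fixed points are the unique solution $F(u)$ of (1) and the unique solution $u^*$ of the ICP. Since $u^{k+1}=T(u^{k+1},u^k)$ and $u^*=T(u^*,u^*)$, inequality (6) also gives
$$\|u^{k+1}-u^*\|\le\theta\max\{\|u^{k+1}-u^*\|,\ \|u^k-u^*\|\}.$$
The first number in the braces cannot exceed the second, for it would then be positive and at most $\theta$ times itself. So the maximum is $\|u^k-u^*\|$. Q.E.D.

The proof of the theorem is now complete, and the rest of the paper records what else it yields. The H-splitting assumption and (7) served only to produce the vector $d$. The next result shows that the existence of such a vector is the weakest sufficient condition that depends only on $D$, $|K|$, $|C|$ and $E$.

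**Proposition 3.3.** *Fix a splitting $(B,C)$ in which $B$ has positive diagonal, and a matrix $E\ge0$. The following are equivalent.*

*(i) Some vector $d$ satisfies (5).*

*(ii) The conclusions of Theorem 3.2 hold for every ICP with a splitting that has the same $D$, $|K|$ and $|C|$, with any $b$ and any $m$ satisfying (4).*

*(iii) Every ICP described in (ii) has a solution.*

*Proof.* Proposition 3.1 and the second paragraph of the preceding proof show that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii), and take the splitting $(\bar B,|C|)$ of $\bar B-|C|$, with $b=-e$ and $m(u)=E|u|+e$. This $m$ satisfies (4). A solution $d$ of this ICP obeys
$$d\ge E|d|+e,\qquad (D-|K|-|C|)\,d\ge e,$$
and these inequalities imply (5). Q.E.D.

Condition (5) is strictly weaker than (7), even for H-splittings. For example, let
$$B=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad C=0,\qquad E=\tfrac34 I .$$
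Then $d=e$ satisfies (5), whereas $Ge=\tfrac32e$.

We end with the LCP$(M,q)$, which is ICP$(M,q,0)$. Pang [11, Section 2] obtains several relaxation methods for it by applying (2) to ICP$(k_1M,k_1q,m)$ with $m(x)=k_2x$. His convergence condition [11, Corollary 3.7] is $\rho(\bar B^{-1}\max(|k_2|D,|C|))<1$, which couples $k_2$ to the splitting. The two can be treated separately.

**Corollary 3.4.** *Let $k_1>0$ and $|k_2|<1$, and let $(B,C)$ be an H-splitting of $k_1M$ with $\rho(\bar B^{-1}|C|)<1$. Then the scheme (2) for ICP$(k_1M,k_1q,m)$, with $m(x)=k_2x$, converges from every $u^0$ to the unique solution of LCP$(M,q)$.*

*Proof.* The two problems have the same solutions, because $k_1>0$ and $x-m(x)=(1-k_2)x$ with $1-k_2>0$. The construction of $d$ in the proof of Theorem 3.2, carried out with the zero matrix in place of $E$, gives $d>0$ with $D^{-1}(|K|+|C|)d<d$. The mapping $m$ satisfies (4) with $E=|k_2|I$, and for this matrix $Ed<d$. Thus (5) holds, and Proposition 3.3 applies. Q.E.D.
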